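\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\load}[1]{[\![ #1 ]\!]}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\df}{\operatorname{def}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Individual Privacy Accounting with Shared Records: \\ The Price of Answering Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The individual Gaussian privacy filter of \citet{koskela2023} answers any number of adaptively chosen sum queries and charges each participant only for their own contributions. Not knowing the queries in advance costs nothing. We show that this fails when a term of the sum may belong to many participants. Consider $k$ counting queries on datasets of size at most $N$ from a large universe, and require accuracy only when each participant is counted at most once in total. If the queries are known in advance, error $O(1/\veps)$ is possible. If they arrive one at a time, every $(\veps,\delta)$-differentially private mechanism has error $\Omega(\veps^{\eta-1}\sqrt{\min\{k,\veps^{-1}\log N\}})$. This holds for every fixed $\eta>0$, for $\veps\le 1/16$ and $\delta\le\veps^2/k$, and for $N$ at least polynomial in $1/\veps$. In this regime, for up to $\veps^{-1}\log N$ queries, no individual accountant improves on plain composition by more than $\veps^{-\eta}$ and a logarithmic factor. We also construct a filter for adaptive vector-valued queries whose noise level is $\veps^{-3/2}$ up to logarithmic factors. The exponent $3/2$ is therefore optimal.
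\end{abstract}

\section{Introduction}

An individual privacy filter keeps a separate account for each participant and stops using a participant whose budget has run out. \citet{feldman2021} analysed such filters with R\'enyi differential privacy, and \citet{koskela2023} obtained tight bounds with Gaussian differential privacy (GDP). Suppose each participant is allowed a total squared contribution of one to a sequence of sums. Then Gaussian noise of standard deviation $1/\mu$ gives $\mu$-GDP, whatever the number of queries and however they are chosen.

The filter of \citet{koskela2023} accepts general mechanisms, but it charges an element $x$ for its largest effect on \emph{any} dataset containing $x$. For ordinary sums this equals the effect on the dataset at hand. The two differ when a term depends on several participants, as with pairwise losses, database joins, or messages with many recipients \citep{ganesh2025}. Then $x$ pays for terms that it might have shared with people who are absent. It is tempting to charge only for the terms that are present, but then one participant can exhaust the budgets of others, whose removal changes further accounts. We ask whether some other mechanism can deliver what such an accountant promises.

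Accuracy on datasets with bounded contributions is a classical goal in node privacy \citep{blocki2013,kasiviswanathan2013,raskhodnikova2015} and in sensitivity preprocessing \citep{cummings2020}. \citet{dong2023} treat a batch of join queries, and \citet{adenali2026} give stable projections for graphs, leaving hypergraphs open. For a batch of queries, \citet{borgs2018} show that a mechanism with pure differential privacy (DP) on a set of well-behaved inputs extends to all inputs with a factor two in $\veps$. \citet{jain2024} point out that this theorem does not cover the online setting, and give online mechanisms for graphs. Our lower bound shows that the theorem has no online analogue, even if the extension is allowed a small $\delta>0$ and only has to preserve accuracy.

Separations between batch and online privacy are known for other tasks \citep{bun2017,jain2023}. The one here has a different source: on the datasets where we ask for accuracy, independent Laplace noise is already private and online. It is also distinct from the failure of filters based on general trade-off functions \citep{tran2026,regehr2026}, which does not occur for Gaussian mechanisms.

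\subsection{Our Contributions}

\begin{itemize}
\item We prove that online $(\veps,\delta)$-DP mechanisms for counting shared records have error $\Omega(\veps^{\eta-1}\sqrt{\min\{k,\veps^{-1}\log N\}})$ on a class of inputs where the batch error is $O(1/\veps)$ (Theorem~\ref{thm:main}). We assume $\veps\le1/16$, $\delta\le\veps^2/k$, $N\ge\veps^{-A(\eta)}$ and a large data universe, and records may have polynomially many owners. The mechanism may be biased, use correlated noise and keep a secret state. The analyst need not be adaptive.

\item We deduce that for small $\mu$, polynomially large $N$ and $k\ge1/\mu$, the error $O(1/\mu)$ of the individual $\mu$-GDP filter must grow to $\Omega(\mu^{\eta-3/2})$ when records are shared (Corollary~\ref{cor:gdp}).

\item We give an $(\veps,\delta)$-DP filter, $\delta>0$, for adaptive vector-valued sums with any number of owners per term. With probability at least $1-\delta$ it returns the true sums plus Gaussian noise for as long as everybody is within budget. The noise level is $\veps^{-3/2}$ times a polylogarithm of $Nk/(\veps\delta)$ (Theorem~\ref{thm:filter}).
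\end{itemize}

\section{Background}

\subsection{Differential Privacy}

A dataset $X$ is a set of at most $N$ elements of a universe $\mathcal X$, where $N$ is public. Neighbouring datasets differ by adding or removing one element. Distributions $P,Q$ are $(\veps,\delta)$-indistinguishable if $P(E)\le\ee^\veps Q(E)+\delta$ and $Q(E)\le\ee^\veps P(E)+\delta$ for all events $E$. The same inequalities then hold for expectations of $[0,1]$-valued functions. Along a chain of $d$ such pairs from $P$ to $Q$ we have the group privacy bound
\begin{equation}\label{eq:group}
P(E)\le \ee^{d\veps}\big(Q(E)+d\delta\big).
\end{equation}
A mechanism is $(\veps,\delta)$-DP if its outputs on neighbours are $(\veps,\delta)$-indistinguishable. It is $\mu$-GDP if this holds for every $\veps\ge0$ with
\begin{equation}\label{eq:gdp}
\delta=\Phi\Big(-\frac\veps\mu+\frac\mu2\Big)-\ee^\veps\,\Phi\Big(-\frac\veps\mu-\frac\mu2\Big),
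\end{equation}
where $\Phi$ is the standard normal CDF \citep{dong2022}. We apply the same term to a single pair of distributions.

Our upper bounds use three known results. The first is the fully adaptive GDP composition theorem, specialised to one pair of datasets.

\begin{thm}[\citealt{koskela2023,smith2022}]\label{thm:composition}
Consider two processes in which, given the past $a^{(t-1)}=(a_1,\ldots,a_{t-1})$, the output $a_t$ has law $\mathcal N(m_t,\sigma^2I)$ and $\mathcal N(m_t',\sigma^2I)$, respectively, with $m_t,m_t'$ functions of the past. If $\sum_{t\le k}\norm{m_t-m'_t}^2\le\mu^2\sigma^2$ along every history, then the two laws of $a^{(k)}$ form a $\mu$-GDP pair.
\end{thm}

\begin{lem}[Sparse vector; {\citealt[Thm.~3.23]{dwork2014}}]\label{lem:svt}
Let $\nu_0\sim\mathrm{Lap}(4/\veps)$ and $\nu_1,\ldots,\nu_k\sim\mathrm{Lap}(8/\veps)$ be independent, and let $b\in\mathbb R$. For $y\in\mathbb R^k$, report the first $t$ with $y_t+\nu_t>b+\nu_0$, or that there is none. If $\norm{y-y'}_\infty\le1$, the reports for $y$ and $y'$ are $(\veps/2,0)$-indistinguishable.
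\end{lem}

\begin{thm}[\citealt{borgs2018}]\label{thm:extension}
Let $\mathcal H$ be a subset of a metric space with metric $d$. Suppose a mechanism on $\mathcal H$ has $(\veps\, d(X,Y),0)$-indistinguishable outputs for all $X,Y\in\mathcal H$. Then some mechanism on the whole space has the same output distributions on $\mathcal H$ and has this property with $2\veps$ in place of $\veps$.
\end{thm}

\subsection{Shared Records and Online Mechanisms}

A query is a function $g_t$ that assigns a vector to each non-empty finite set $e\subset\mathcal X$. We think of $g_t(e)$ as the contribution of a record owned jointly by the members of $e$. The value of the query and the individual sensitivity of $x\in X$ are
$$
f_t(X)=\sum_{\emptyset\ne e\subseteq X}g_t(e),\qquad \Delta_t(x;X)=\sum_{x\in e\subseteq X}\norm{g_t(e)},
$$
where $\norm{\cdot}$ is the Euclidean norm. Removing $x$ from any subset of $X$ changes $f_t$ by at most $\Delta_t(x;X)$. We normalise the budget to one.

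\begin{defn}
A dataset $X$ is \emph{within budget} at time $t$ if $\sum_{s\le t}\Delta_s(x;X)^2\le1$ for every $x\in X$. A \emph{counting query} has values in $\{0,1\}$. A dataset $X$ is \emph{simple} for counting queries $g_1,\ldots,g_k$ if $\sum_{t\le k}\Delta_t(x;X)\le1$ for every $x\in X$.
\end{defn}

A simple dataset is within budget at all times, and both properties pass to subsets.

An \emph{online mechanism} holds $X$ and must answer $g_t$, or refuse to, before it sees $g_{t+1}$. It is private if its transcript is private for every analyst, who may choose the queries from the earlier answers. By conditioning on their random choices we may take analysts to be deterministic.

\begin{defn}
A mechanism is \emph{$\alpha$-accurate} if for every fixed sequence of $k$ counting queries, every dataset $X$ that is simple for them and every $t$, the $t$th answer is within $\alpha$ of $f_t(X)$ with probability at least $0.9$.
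\end{defn}

\textbf{Example: records with one owner.} If the queries vanish except on singletons, $f_t$ is an ordinary sum, such as a gradient. With noise $\mathcal N(0,\mu^{-2}I)$, the individual filter of \citet{koskela2023} is $\mu$-GDP and drops nobody while $X$ is within budget. For these queries it is $(2/\mu)$-accurate, for all $k$ and $N$.

\subsection{Informal Description of the Lower Bound}

Let $A$ be a group of participants who own all of their records together. Removing any one of them erases the history of the whole group. Split $A$ into halves and give a new record to the first half. In the neighbouring dataset that lacks a member of the first half, this record does not exist. In the neighbour that lacks a member of the second half, it is the first record its owners have ever had, so it must be counted. The answer on the full dataset cannot agree with both. We keep the half with which it disagrees and repeat. After $L$ rounds, one participant has suffered a privacy loss in every round. This halving strategy is familiar from lower bounds for online assignment \citep{azar1995}.

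Halving alone gains only a logarithm of the group size. However, it turns a way of inflicting loss $K$ on a previously unused group into a way of inflicting loss $LK/8$ on a smaller unused group. It can therefore be substituted into itself. The recursion continues for as long as the dataset is within $O(1/\veps)$ removals of a simple one, since group privacy then forces the mechanism to keep counting.

\section{Lower Bound for Online Mechanisms}

\subsection{What the Existing Techniques Give}\label{sec:existing}

Suppose first that all $k$ counting queries are known in advance. If $X$ and $Y$ are simple, then passing through $X\cap Y$ shows that $\sum_t\abs{f_t(X)-f_t(Y)}\le\abs{X\triangle Y}$. Add independent $\mathrm{Lap}(2/\veps)$ noise to each value and apply Theorem~\ref{thm:extension}. This gives an $(\veps,0)$-DP batch mechanism that is $(5/\veps)$-accurate, for all $k$ and $N$.

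Online, one can treat each scalar query separately. The Lipschitz extension
$$
X\mapsto\inf\{f_t(Y)+\abs{X\triangle Y}:Y\text{ is within budget at time }t\}
$$
has sensitivity one and equals $f_t(X)$ when $X$ is within budget. Adding Gaussian noise of standard deviation $\sqrt k/\mu$ gives $\mu$-GDP. In terms of $(\veps,\delta)$-DP with $\veps\le1$, plain composition thus has error
\begin{equation}\label{eq:plain}
O\big(\veps^{-1}\sqrt{k\log(2/\delta)}\big).
\end{equation}

\subsection{Reduction to Streams}

A \emph{stream} is a sequence $S=(E_1,\ldots,E_k)$, where $E_t$ is a family of non-empty subsets of $[N]$, called the records of round $t$. For $Z\subseteq[N]$, the stream $S-Z$ is obtained by deleting every record that meets $Z$. We write $S-x$ for $S-\{x\}$. A stream is \emph{disjoint} if each individual occurs at most once in it, over all records and rounds.

A mechanism could learn about future or deleted records by inspecting its dataset and the queries. A one-time pad takes this information away.

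\begin{lem}\label{lem:reduction}
Let $\veps\le1/16$ and $\abs{\mathcal X}\ge N2^{k2^N}$. Suppose an $\alpha$-accurate $(\veps,\delta)$-DP online mechanism exists, and put $M=\lfloor2\alpha\rfloor+1$. Then there are distributions $P_S$ of $(a_1,\ldots,a_k)\in\{0,1\}^k$, one for each stream, such that:
\begin{enumerate}
\item[(i)] the law of $a^{(t)}$ under $P_S$ depends only on $E_1,\ldots,E_t$;
\item[(ii)] $P_S$ is unchanged when a permutation of $[N]$ is applied to $S$;
\item[(iii)] $P_S$ and $P_{S-x}$ are $(2\veps,3\delta)$-indistinguishable;
\item[(iv)] for disjoint $S$, $P_S(a_t=1)\le0.1$ if $\abs{E_t}=0$, and $P_S(a_t=0)\le0.1$ if $\abs{E_t}=M$.
\end{enumerate}
\begin{proof}
Identify part of $\mathcal X$ with the pairs $(i,\omega)$, where $i\in[N]$ and $\omega$ is a table of bits $\omega(t,O)$ indexed by $t\in[k]$ and $O\subseteq[N]$. Given $S$, draw independent uniform tables $\omega_1,\ldots,\omega_N$, let $X=\{(i,\omega_i):i\in[N]\}$, and define the masks
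$$
\beta(t,O)=\mathbf 1\{O\in E_t\}\oplus\bigoplus_{i\in O}\omega_i(t,O).
$$
On a set $\{(i,\widetilde\omega_i):i\in O\}$ with distinct indices, let $g_t$ take the value $\beta(t,O)\oplus\bigoplus_{i\in O}\widetilde\omega_i(t,O)$. Let it vanish on all other sets. Then $g_t$ is determined by $\beta(t,\cdot)$, and on subsets of $X$ it is the indicator of $E_t$. Run the mechanism on $X$ with these queries. Let $a_t=1$ if the $t$th answer is a number larger than $M/2$, and $a_t=0$ otherwise.

Property (i) holds because the mechanism is online. If $S$ is disjoint then $X$ is simple, and (iv) follows from $f_t(X)=\abs{E_t}$ and $\alpha<M/2$. For (iii), flip $\omega_x(t,O)$ for all $t$ and all $O\in E_t$ containing $x$. This preserves the law of the tables. With the new tables, $S-x$ produces exactly the masks that $S$ produced with the old ones. The two runs therefore have the same queries, and their datasets differ by one removal and one addition. This gives (iii), since $1+\ee^\veps\le3$.

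Finally, apply a uniformly random permutation to $S$ before starting. This gives (ii) and preserves the other properties.
\end{proof}
\end{lem}

\subsection{Measuring the Privacy Loss of One Round}\label{sec:round}

Fix positive integers $L_1,\ldots,L_J$, and define $k_0=n_0=1$, $d_0=0$ and
$$
k_j=L_jk_{j-1},\qquad n_j=2^{L_j}n_{j-1},\qquad d_j=L_jd_{j-1}+1.
$$
Up to and including Lemma~\ref{lem:amplify}, we fix the distributions of Lemma~\ref{lem:reduction} and assume
\begin{equation}\label{eq:standing}
k=k_J,\quad \veps\le\frac1{16},\quad \delta\le\frac{\veps^2}k,\quad d_J\le\frac1{4\veps},\quad N\ge n_J(1+kM).
\end{equation}

The interval $[k]$ is the \emph{segment} of level $J$. A segment $I$ of level $j\ge1$ is divided into $L_j$ consecutive segments $I_1,\ldots,I_{L_j}$ of level $j-1$, each of length $k_{j-1}$. We assign sizes by $m([k])=1$ and $m(I_\ell)=2^{L_j-\ell}m(I)$. The segments of level zero are single rounds, and we write $m_t=m(\{t\})\le n_J$.

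Reserve a set $V$ of $n_J$ individuals. For each round $t$, reserve an ordered list of $M$ \emph{padding records} of size $m_t$. All padding records are disjoint from one another and from $V$, which is possible by \eqref{eq:standing}.

A \emph{core} is a sequence $c=(O_1,O_2,\ldots)$ of subsets of $V$, possibly empty. We write concatenation as juxtaposition. The core $c-Z$ has $\emptyset$ in place of every entry that meets $Z$. The \emph{defect} $\df(c)$ is the least $\abs Z$ for which the entries of $c-Z$ are pairwise disjoint. The defect is additive under concatenation of cores that have no individual in common.

For $i\in\{0,\ldots,M-1\}^k$, let $S(i,c)$ be the stream whose round $t$ consists of its first $i_t$ padding records, together with $O_t$ if this is non-empty. Write $P_{i,c}=P_{S(i,c)}$. Let $\Hel^2(p,q)=\sum(\sqrt p-\sqrt q)^2\in[0,2]$, so that $\Hel$ is a metric which dominates the total variation distance. For two cores define
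\begin{equation}\label{eq:h}
h_t(c,c')=4\delta+\mathbb E_i\sum_{a\in\{0,1\}^{t-1}}\big(P_{i,c}(a)+P_{i,c'}(a)\big)\Hel^2\big(P_{i,c}(\cdot\mid a),P_{i,c'}(\cdot\mid a)\big).
\end{equation}
Here $i$ is uniform, and $P(\cdot\mid a)$ is the law of $a_t$ given $a^{(t-1)}=a$, taken to be uniform if $P(a)=0$. By (i), $h_t$ depends only on the first $t$ entries of the cores, so it is defined for all cores of length at least $t$. By (ii), it is unchanged when the same permutation of $V$ is applied to both.

We need three properties of $h_t$. First, privacy bounds its sum over the rounds.

\begin{lem}\label{lem:total}
For every core $c$ of length $k$ and every $x\in V$, $\sum_{t\le k}h_t(c,c-x)\le200\veps^2$.
\begin{proof}
Fix $i$, and put $P=P_{i,c}$ and $Q=P_{i,c-x}$. Under $W=(P+Q)/2$, the process $r_t=P(a^{(t)})/(P+Q)(a^{(t)})$ is a martingale with $r_0=1/2$. Condition on a past for which $r=r_{t-1}\in[1/4,3/4]$, and let $p,q$ be the two conditional laws of $a_t$. As $rp+(1-r)q\le(\sqrt p+\sqrt q)^2$,
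$$
\mathbb E_W\big[(r_t-r)^2\mid a^{(t-1)}\big]=r^2(1-r)^2\sum\frac{(p-q)^2}{rp+(1-r)q}\ge\frac1{29}\Hel^2(p,q).
$$
For the event $G=\{r_{t-1}>3/4\}$, property (iii) gives $3Q(G)\le P(G)\le2Q(G)+3\delta$, so $(P+Q)(G)\le12\delta$. The same bound holds for $\{r_{t-1}<1/4\}$. These pasts contribute at most $48\delta$ to the sum in \eqref{eq:h}. By orthogonality of martingale increments, the total over $t$ for this $i$, including the terms $4\delta$, is at most
$$
58\,\mathbb E_W(r_k-\tfrac12)^2+52k\delta=\frac{58}8\sum\frac{(P-Q)^2}{P+Q}+52k\delta.
$$
Let $b=[P-\ee^{2\veps}Q]_++[Q-\ee^{2\veps}P]_+$. Then $b\le P+Q$, $\sum b\le6\delta$ and $\abs{P-Q}\le(\ee^{2\veps}-1)\min\{P,Q\}+b$. Hence
$$
\sum\frac{(P-Q)^2}{P+Q}\le(\ee^{2\veps}-1)^2+12\delta\le5\veps^2+12\delta.
$$
The claim follows from $k\delta\le\veps^2$ after averaging over $i$.
\end{proof}
\end{lem}

Second, $h_t$ satisfies a weak triangle inequality.

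\begin{lem}\label{lem:triangle}
For $x,y\in V$, $\;h_t(c-x,c-y)\le4h_t(c,c-x)+4h_t(c,c-y)$.
\begin{proof}
Fix $i$. Let $P,P_x,P_y$ be the laws for $c,c-x,c-y$. Let $D_x(a)$ and $D_y(a)$ be the squared Hellinger distances from $P(\cdot\mid a)$ to $P_x(\cdot\mid a)$ and to $P_y(\cdot\mid a)$. The squared distance between the last two is at most $2D_x+2D_y$. By (iii) and $0\le D_x\le2$,
$$
\sum_a(P_x+P_y)D_x\le2\sum_a(P_x+P)D_x+6\delta,
$$
and likewise with $x$ and $y$ exchanged. Averaging over $i$ gives
$$
h_t(c-x,c-y)-4\delta\le4\big(h_t(c,c-x)-4\delta\big)+4\big(h_t(c,c-y)-4\delta\big)+24\delta,
$$
which implies the claim.
\end{proof}
\end{lem}

Third, a record whose owners have no history must affect the answer.

\begin{lem}\label{lem:base}
Let $\pi$ be a core of length $t-1$ with $\df(\pi)\le d_J$. Let $U\subseteq V$ be a set of $m_t$ individuals that do not occur in $\pi$. Then $h_t(\pi U,\pi\emptyset)\ge1/(2M^2)$.
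\begin{proof}
For $0\le j\le M$, consider the stream that agrees with $S(i,\pi)$ before round $t$, has exactly the first $j$ padding records in round $t$, and is empty afterwards. Let $W_j$ be the resulting joint law of $(i_1,\ldots,i_{t-1},a^{(t)})$. By (i), all $W_j$ have the same marginal on the coordinates other than $a_t$.

For $j<M$, adding $U$ to round $t$ turns $W_j$ into $W_{j+1}$. Indeed, by (ii) we may exchange $U$ with the next padding record, since they have equal size and neither has occurred before. Therefore
$$
h_t(\pi U,\pi\emptyset)\ge\frac2M\sum_{j=0}^{M-1}\Hel^2(W_j,W_{j+1})\ge\frac2{M^2}\Hel^2(W_0,W_M).
$$
The streams defining $W_0$ and $W_M$ become disjoint after removing at most $d_J$ individuals of $V$, and this leaves round $t$ unchanged. By (iii), (iv) and \eqref{eq:group}, both $W_0(a_t=1)$ and $W_M(a_t=0)$ are at most
$$
\ee^{2\veps d_J}(0.1+3d_J\delta)\le\ee^{1/2}(0.1+3/64)<1/4.
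$$
Thus $\Hel(W_0,W_M)\ge1/2$.
\end{proof}
\end{lem}

\subsection{Recursive Halving and the Main Theorem}

We say that a core \emph{respects} a non-empty set $U$ if each entry either contains $U$ or is disjoint from it. In that case removing $U$ has the same effect as removing any one of its members.

\begin{lem}\label{lem:amplify}
Let $I$ be a segment of level $j$, and let $\pi$ be a core on the rounds before $I$ with $\df(\pi)+d_j\le d_J$. Let $R\subseteq V$ be a set of $n_jm(I)$ individuals that do not occur in $\pi$, and let $U\subseteq R$ have size $m(I)$. Then there is a core $\rho$ on $I$, with entries contained in $R$, which respects $U$, has $\df(\rho)\le d_j$, and satisfies
$$
\sum_{t\in I}h_t\big(\pi\rho,\pi(\rho-U)\big)\ge K_j:=\frac{k_j}{2\cdot8^jM^2}.
$$
\begin{proof}
We use induction on $j$. For $j=0$, take $\rho=(U)$ and apply Lemma~\ref{lem:base}.

Let $j\ge1$, $L=L_j$ and $m=m(I)$. Choose $A_0\subseteq R$ of size $2^Lm$, and let $c_0$ be the core of length zero. For $\ell=1,\ldots,L$ we construct a half $A_\ell$ of $A_{\ell-1}$ and an extension $c_\ell$ of $c_{\ell-1}$ to $I_1\cup\dots\cup I_\ell$ such that
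\begin{equation}\label{eq:invariant}
c_\ell\text{ respects }A_\ell,\qquad\df(c_\ell-A_\ell)\le\ell d_{j-1}.
\end{equation}

Put $\pi'=\pi(c_{\ell-1}-A_{\ell-1})$. No member of $A_{\ell-1}$ occurs in $\pi'$, and
$$
\df(\pi')+d_{j-1}\le\df(\pi)+\ell d_{j-1}\le d_J.
$$
Split $A_{\ell-1}$ into halves $A'$ and $A''$, each of size $2^{L-\ell}m=m(I_\ell)$. Let $R'$ consist of $A'$ and $(n_{j-1}-1)m(I_\ell)$ members of $R\setminus A_0$ that were not selected in earlier steps. There are enough of these, since
$$
2^Lm+(n_{j-1}-1)\sum_{\ell=1}^L2^{L-\ell}m\le n_jm.
$$
The induction hypothesis for $(I_\ell,\pi',R',A')$ gives a core $\rho_\ell$. Set $c_\ell=c_{\ell-1}\rho_\ell$. This core respects both halves, and for $x'\in A'$ and $x''\in A''$,
$$
\pi c_\ell-x'=\pi'(\rho_\ell-A'),\qquad\pi c_\ell-x''=\pi'\rho_\ell.
$$
The sum of $h_t$ over $I_\ell$ for these two cores is at least $K_{j-1}$. By Lemma~\ref{lem:triangle}, one of the two halves, which we take as $A_\ell$, satisfies
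\begin{equation}\label{eq:step}
\sum_{t\in I_\ell}h_t\big(\pi c_\ell,\pi(c_\ell-A_\ell)\big)\ge K_{j-1}/8.
\end{equation}
The core $c_\ell-A_\ell$ consists of $c_{\ell-1}-A_{\ell-1}$ followed by either $\rho_\ell$ or $\rho_\ell-A'$. The two parts have no individual in common, so \eqref{eq:invariant} holds.

Since $\emptyset\ne A_L\subseteq A_\ell$, the core $c_L-A_L$ begins with $c_\ell-A_\ell$. We may thus add the inequalities \eqref{eq:step} to obtain
$$
\sum_{t\in I}h_t\big(\pi c_L,\pi(c_L-A_L)\big)\ge LK_{j-1}/8=K_j.
$$
Moreover $\df(c_L)\le1+Ld_{j-1}=d_j$, because removing one member of $A_L$ gives $c_L-A_L$. Finally, apply to $c_L$ a permutation of $R$ that maps $A_L$ to $U$, and call the result $\rho$. The permutation fixes $\pi$ and preserves $h_t$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:explicit}
Let $k=k_J$, $\veps\le1/16$, $\delta\le\veps^2/k$, $d_J\le1/(4\veps)$, $N\ge n_Jk^{3/2}/\veps$ and $\abs{\mathcal X}\ge N2^{k2^N}$. Then every $\alpha$-accurate $(\veps,\delta)$-DP online mechanism has
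$$
\alpha\ge\frac{\sqrt{k/8^J}}{80\,\veps}.
$$
\begin{proof}
If $\alpha<1/2$, then $M=1$, and (iii) and (iv) contradict each other for the empty stream and a stream with one record. So $M\le4\alpha$. We may assume $\alpha\le\sqrt k/(80\veps)$. Then $1+kM\le k^{3/2}/\veps$, and \eqref{eq:standing} holds. Apply Lemma~\ref{lem:amplify} with $I=[k]$, $R=V$ and $U$ a singleton. Together with Lemma~\ref{lem:total} it gives $k/(2\cdot8^JM^2)\le200\veps^2$, and the claim follows.
\end{proof}
\end{lem}

The numbers $d_j$ do not depend on $L_1$. The innermost search can therefore be as long as the size of the dataset permits, which produces the factor $\log N$ in the main theorem.

\begin{thm}\label{thm:main}
For every $\eta>0$ there are constants $c,A>0$ with the following property. Let $0<\veps\le1/16$, $N\ge\veps^{-A}$, $k\ge1$ and $\abs{\mathcal X}\ge N2^{k2^N}$. Put $\kappa=\min\{k,\veps^{-1}\log_2N\}$, and let $\delta\le\veps^2/\kappa$. Then every $\alpha$-accurate $(\veps,\delta)$-DP online mechanism for $k$ counting queries satisfies
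$$
\alpha\ge c\,\veps^{\eta-1}\sqrt\kappa.
$$
This holds even if privacy is required only for query sequences fixed in advance.
\begin{proof}
Choose an integer $L\ge2$ with $L^{2\eta}\ge8$, and assume $A\ge1$. Let $L_1=\min\{k,\lfloor\frac12\log_2N\rfloor\}$. Let $J\ge1$ be the largest integer with
$$
L^{J-1}\le\min\{k/L_1,\,1/(8\veps)\},
$$
and put $L_2=\dots=L_J=L$. Then $d_J\le2L^{J-1}\le1/(4\veps)$, and
$$
\frac\kappa{32L}\le k_J\le\kappa,\qquad8^{-J}\ge\frac{\veps^{2\eta}}8,\qquad n_J\le\sqrt N\,\veps^{-L}.
$$
Consequently $n_Jk_J^{3/2}/\veps\le\sqrt N(\log_2N)^{3/2}\veps^{-L-5/2}$, which is at most $N$ once $A$ is large enough in terms of $L$. Apply Lemma~\ref{lem:explicit} to the first $k_J$ rounds, taking the remaining queries to be zero. The proof of Lemma~\ref{lem:reduction} uses privacy only for fixed query sequences.
\end{proof}
\end{thm}

\begin{cor}\label{cor:gdp}
For every $\eta\in(0,1)$ there are $c,A,\mu_0>0$ such that, for $\mu\le\mu_0$, $N\ge\mu^{-A}$ and $\abs{\mathcal X}\ge N2^{k2^N}$, every $\alpha$-accurate $\mu$-GDP online mechanism has
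$$
\alpha\ge c\,\mu^{\eta-1}\sqrt{\min\{k,1/\mu\}}.
$$
\begin{proof}
Put $\veps=\mu^{1-\eta/3}$. By \eqref{eq:gdp}, the mechanism is $(\veps,\veps^3)$-DP when $\mu$ is small. Apply Theorem~\ref{thm:main}, with $\eta/3$ in place of $\eta$, to the first $\min\{k,\lfloor1/\veps\rfloor\}$ rounds.
\end{proof}
\end{cor}

\begin{remark}
The large universe serves only to store the one-time pads. A mechanism that reads a hypergraph stream round by round, is node-private, and estimates each $\abs{E_t}$ on disjoint streams yields (i)--(iv) directly, after a random relabelling and thresholding. Theorem~\ref{thm:main} therefore holds for that problem too.
\end{remark}

\section{An Individual Filter for Shared Records}\label{sec:filter}

We next show that the exponent $3/2$ is attained, even for adaptive vector-valued queries and on all datasets within budget. The filter solves a convex program that removes participants fractionally until all budgets are met, and halts when a noisy test finds that too much has been removed. Convex relaxations of the distance to a well-behaved dataset were used by \citet{blocki2013} and \citet{dong2023}, and strongly convex objectives were used for stability by \citet{raskhodnikova2015}. The halting test follows the online version of propose-test-release \citep{dwork2009} due to \citet{jain2024}.

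These ideas control each round separately. To control the sum over the rounds, we weight each record by how far the solution of the program has moved on its owners, at every dyadic scale of the objective value.

Let $w_t(e)=\norm{g_t(e)}$. For $z\in\mathbb R^X$ write $z(e)=\sum_{x\in e}z_x$. Squares, square roots and inequalities of vectors are taken coordinatewise. Put $\lambda=1/(100N)$ and $\Lambda=\ln(1/\lambda)$. Let $p_t$ be the minimiser and $\Psi_t$ the minimum of
$$
\phi(p)=\sum_{x\in X}\Big(p_x\ln\frac{p_x}\lambda-p_x+\lambda\Big)
$$
over the $p\in[\lambda,1]^X$ that satisfy
\begin{equation}\label{eq:program}
\sum_{s\le t}\Big(\sum_{x\in e\subseteq X}w_s(e)\,[1-p(e)]_+\Big)^2\le1\qquad\text{for all }x\in X.
\end{equation}
The feasible set is compact and convex, and it contains the all-ones vector. Let $u_t=\sqrt{p_t}$. In particular $\Psi_0=0$, and every coordinate of $u_0$ is $\sqrt\lambda$. Extend $u_t$ and $\Psi_t$ to real times by linear interpolation.

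The \emph{phase} of round $t$ is $n_t=\lfloor100\Psi_t\rfloor$. (The symbols $n_t$ and $J$ are unrelated to those of Section~\ref{sec:round}.) For an integer $1\le n\le n_t$, let $\gamma_n=u_\tau$, where $\tau$ is the first time at which $\Psi_\tau=n/100$. For $n\le0$ let $\gamma_n=u_0$. Set
$$
b=\frac8\veps\ln\frac{2(k+1)}\delta,\qquad J=\min\{j\in\mathbb N:2^j>100(4b+1)\Lambda\},\qquad K=100(J+1)^2.
$$
The weights and the filtered query are
\begin{equation}\label{eq:weights}
\begin{gathered}
q_{t,j}=2^{-j}\sum_{r=0}^{2^j-1}\big(\gamma_{n_t-r}-\gamma_{n_t-r-2^j}\big)^2,\qquad
\theta_t(e)=\prod_{j=0}^J\big[1-Kq_{t,j}(e)\big]_+,\\
F_t(X)=\sum_{\emptyset\ne e\subseteq X}\theta_t(e)\,g_t(e).
\end{gathered}
\end{equation}
They depend only on $X$ and $g_1,\ldots,g_t$.

\begin{algorithm}[ht!]
\caption{Individual Filter for Shared Records}
\label{alg:filter}
\begin{algorithmic}
\STATE Input: dataset $X$, public parameters $N,k,\veps,\delta$, noise level $\sigma$.
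\STATE Draw $\nu_0\sim\mathrm{Lap}(4/\veps)$.
\FOR{$t=1,\ldots,k$}
\STATE Receive $g_t$, compute $\Psi_t$, and draw $\nu_t\sim\mathrm{Lap}(8/\veps)$.
\STATE If $\Psi_t/\Lambda+\nu_t>2b+\nu_0$, halt.
\STATE Draw $Z_t\sim\mathcal N(0,I)$ and release $a_t=F_t(X)+\sigma Z_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following lemma is proved in Appendix~\ref{sec:stability}.

\begin{lem}\label{lem:stability}
Fix queries $g_1,\ldots,g_T$ and neighbours $X,X'$. Then $\Psi_t$ is non-decreasing in $t$, and $\abs{\Psi_t(X)-\Psi_t(X')}\le\Lambda$. If the phase of round $T$ is less than $2^J$ for both datasets, then, for an absolute constant $C_0$,
$$
\sum_{t\le T}\norm{F_t(X)-F_t(X')}^2\le C_0(J+\Lambda)^{12}\,2^J.
$$
\end{lem}

\begin{thm}\label{thm:filter}
There is an absolute constant $C$ such that the following holds for $0<\veps\le1$ and $0<\delta\le1/20$. Algorithm~\ref{alg:filter} with
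$$
\sigma=C\,\veps^{-3/2}\ln^8\frac{100Nk}{\veps\delta}
$$
is $(\veps,\delta)$-DP for $k$ adaptively chosen vector-valued queries. With probability at least $1-\delta$, it releases $f_t(X)+\sigma Z_t$ in every round $t$ at which $X$ is within budget. In particular, it is $2\sigma$-accurate.
\begin{proof}
With probability at least $1-\delta/2$, all of $\abs{\nu_0},\ldots,\abs{\nu_k}$ are at most $b$. If $X$ is within budget at time $t$, the constant vector $\lambda$ satisfies \eqref{eq:program}. Then $\Psi_t=0$ and all weights equal one, and on the above event the algorithm has not halted. This proves the claims about the answers.

For privacy, fix an analyst and neighbours $X,X'$. A sequence of answers $a=(a_1,\ldots,a_k)$ determines the queries. Call round $t$ \emph{safe} if its phase is less than $2^J$ for both datasets. This depends only on $a^{(t-1)}$, and the safe rounds form an initial interval that includes $t=0$. For $Y\in\{X,X'\}$, let $G_Y$ be the law of the process that releases $F_t(Y)+\sigma Z_t$ in safe rounds and $\sigma Z_t$ afterwards.

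Put $\ell=\ln(100Nk/(\veps\delta))$. Then $J+\Lambda=O(\ell)$ and $2^J=O(\ell^2/\veps)$. By Lemma~\ref{lem:stability} and Theorem~\ref{thm:composition}, $(G_X,G_{X'})$ is a $\mu$-GDP pair with $\mu=O(\ell^7\veps^{-1/2}/\sigma)$. For large $C$ we have $\mu\le\veps/(8\sqrt\ell)$, so by \eqref{eq:gdp} the pair is $(\veps/2,\delta/4)$-indistinguishable.

Let $s_Y(T\mid a)$ be the probability that the test on $Y$, with the queries determined by $a$, allows exactly $T$ answers. It depends on $a$ only through $a^{(T)}$. For an event $E$ of transcripts define
$$
\chi_Y(a)=\sum_{T=0}^ks_Y(T\mid a)\,\mathbf 1\{a^{(T)}\in E\text{ and round }T\text{ is safe}\}\in[0,1].
$$
Then $\mathbb E_{G_Y}\chi_Y$ is the probability that the transcript $\mathcal M(Y)$ of the algorithm lies in $E$ and its last answered round is safe. If all $\abs{\nu_t}\le b$, an answered round has $\Psi_t\le4b\Lambda$ for the input and $\Psi_t\le(4b+1)\Lambda$ for its neighbour, so it is safe. Lemma~\ref{lem:svt} gives $\chi_X\le\ee^{\veps/2}\chi_{X'}$ pointwise. Hence
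\begin{align*}
\mathbb P(\mathcal M(X)\in E)&\le\delta/2+\ee^{\veps/2}\,\mathbb E_{G_X}\chi_{X'}\\
&\le\delta/2+\ee^{\veps/2}\big(\ee^{\veps/2}\,\mathbb E_{G_{X'}}\chi_{X'}+\delta/4\big)
\le\ee^\veps\,\mathbb P(\mathcal M(X')\in E)+\delta.\qedhere
\end{align*}
\end{proof}
\end{thm}

\subsection{Batch vs.\ Online Error}

Under the assumptions of Theorem~\ref{thm:main} and for $\delta>0$, Theorems~\ref{thm:main} and~\ref{thm:filter} and the bound \eqref{eq:plain} show that the optimal online error is
$$
\veps^{-1}\sqrt{\min\{k,1/\veps\}},
$$
up to a factor $O(\veps^{-\eta})$ and a polylogarithm of $Nk/(\veps\delta)$. The batch error for the same task is at most $5/\veps$. The logarithms cannot all be removed, since for $k\ge\veps^{-1}\log_2N$ the lower bound contains the factor $\sqrt{\log N}$.

\section{Conclusions}

The individual GDP filter answers ordinary sums online at no extra cost, but it cannot be improved to charge only for the shared records that are present. In the regime of Theorem~\ref{thm:main} and with at least $1/\veps$ queries, any mechanism that is accurate on datasets within budget loses a factor of nearly $\veps^{-1/2}$. A loss of this order suffices under $(\veps,\delta)$-DP.

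Several questions remain. Our lower bound uses records with many owners and does not settle the case of two owners. Our filter needs $\delta>0$, so we do not know whether Corollary~\ref{cor:gdp} is tight under exact GDP when $k$ is much larger than $1/\mu$. The filter also has logarithmic factors that are too large for practical use, and we prove nothing about its accuracy after the first participant exceeds the budget.

\begin{thebibliography}{}

\bibitem[Aden-Ali et~al., 2026]{adenali2026}
Aden-Ali, I., Sealfon, A., Smith, A., Steinke, T., and Ullman, J. (2026).
Node differential privacy via node-stable graph projections. arXiv:2611.33672.

\bibitem[Azar et~al., 1995]{azar1995}
Azar, Y., Naor, J., and Rom, R. (1995).
The competitiveness of on-line assignments. {\em Journal of Algorithms}, 18(2).

\bibitem[Blocki et~al., 2013]{blocki2013}
Blocki, J., Blum, A., Datta, A., and Sheffet, O. (2013).
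Differentially private data analysis of social networks via restricted sensitivity. In {\em ITCS}.

\bibitem[Borgs et~al., 2018]{borgs2018}
Borgs, C., Chayes, J., Smith, A., and Zadik, I. (2018).
Private algorithms can always be extended. arXiv:1810.12518.

\bibitem[Bun et~al., 2017]{bun2017}
Bun, M., Steinke, T., and Ullman, J. (2017).
Make up your mind: The price of online queries in differential privacy. In {\em SODA}.

\bibitem[Cummings and Durfee, 2020]{cummings2020}
Cummings, R. and Durfee, D. (2020).
Individual sensitivity preprocessing for data privacy. In {\em SODA}.

\bibitem[Dong et~al., 2022]{dong2022}
Dong, J., Roth, A., and Su, W.~J. (2022).
Gaussian differential privacy. {\em Journal of the Royal Statistical Society Series B}, 84(1).

\bibitem[Dong et~al., 2023]{dong2023}
Dong, W., Sun, D., and Yi, K. (2023).
Better than composition: How to answer multiple relational queries under differential privacy. In {\em SIGMOD}.

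\bibitem[Dwork and Lei, 2009]{dwork2009}
Dwork, C. and Lei, J. (2009).
Differential privacy and robust statistics. In {\em STOC}.

\bibitem[Dwork and Roth, 2014]{dwork2014}
Dwork, C. and Roth, A. (2014).
The algorithmic foundations of differential privacy. {\em Foundations and Trends in Theoretical Computer Science}, 9(3--4).

\bibitem[Feldman and Zrnic, 2021]{feldman2021}
Feldman, V. and Zrnic, T. (2021).
Individual privacy accounting via a R\'enyi filter. In {\em NeurIPS}.

\bibitem[Ganesh et~al., 2025]{ganesh2025}
Ganesh, A., McKenna, R., McMahan, B., Smith, A., and Wu, F. (2025).
It's my data too: Private ML for datasets with multi-user training examples. arXiv:2503.03622.

\bibitem[Jain et~al., 2023]{jain2023}
Jain, P., Raskhodnikova, S., Sivakumar, S., and Smith, A. (2023).
The price of differential privacy under continual observation. In {\em ICML}.

\bibitem[Jain et~al., 2024]{jain2024}
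Jain, P., Smith, A., and Wagaman, C. (2024).
Time-aware projections: Truly node-private graph statistics under continual observation. arXiv:2403.04630.

\bibitem[Kasiviswanathan et~al., 2013]{kasiviswanathan2013}
Kasiviswanathan, S.~P., Nissim, K., Raskhodnikova, S., and Smith, A. (2013).
Analyzing graphs with node differential privacy. In {\em TCC}.

\bibitem[Koskela et~al., 2023]{koskela2023}
Koskela, A., Tobaben, M., and Honkela, A. (2023).
Individual privacy accounting with Gaussian differential privacy. In {\em ICLR}. arXiv:2209.15596.

\bibitem[Raskhodnikova and Smith, 2015]{raskhodnikova2015}
Raskhodnikova, S. and Smith, A. (2015).
Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912.

\bibitem[Regehr et~al., 2026]{regehr2026}
Regehr, M., Hu, B., Leeman, E., Manurangsi, P., Tholoniat, P., and L\'ecuyer, M. (2026).
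Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815.

\bibitem[Smith and Thakurta, 2022]{smith2022}
Smith, A. and Thakurta, A. (2022).
Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

\bibitem[Tran et~al., 2026]{tran2026}
Tran, L., Koskela, A., R\"ais\"a, O., and Honkela, A. (2026).
$f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756.

\end{thebibliography}

\appendix

\section{Stability of the Filtered Queries}\label{sec:stability}

We prove Lemma~\ref{lem:stability}. Let $X'=X\setminus\{x_0\}$, and mark the quantities computed from $X'$ with a prime. We view the program for $X'$ as a program on $[\lambda,1]^X$ in which the coordinate $x_0$ is free, so that its optimal value there is $\lambda$. We put $\theta'_t(e)=0$ when $x_0\in e$. All implicit constants are absolute.

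\subsection{The Path of Minimisers}

\begin{lem}\label{lem:path}
For real $0\le s\le t\le T$,
$$
\norm{u_t-u_s}^2\le\Psi_t-\Psi_s,\qquad\norm{u_t-u_t'}^2\le\Psi_t-\Psi_t'\le\Lambda.
$$
The first inequality also holds for $X'$.
\begin{proof}
If $p^*$ minimises $\phi$ over a convex set containing $p$, first-order optimality gives
$$
\phi(p)-\phi(p^*)\ge\sum_x\Big(p_x\ln\frac{p_x}{p^*_x}-p_x+p_x^*\Big)\ge\norm{\sqrt p-\sqrt{p^*}}^2.
$$
The last step uses $\ln y\ge2(1-y^{-1/2})$. The feasible set shrinks when $t$ increases and when $X'$ is replaced by $X$. This proves both norm bounds at integer times.

Changing the coordinate $x_0$ of $p'_t$ to one makes every term of \eqref{eq:program} with $x_0\in e$ vanish, and so gives a feasible point for $X$. It increases $\phi$ by $\Lambda-1+\lambda\le\Lambda$.

For real $t$, we have $u_t=\mathbb E\,u_{\lfloor t+\xi\rfloor}$ and $\Psi_t=\mathbb E\,\Psi_{\lfloor t+\xi\rfloor}$ with $\xi$ uniform on $[0,1)$. Use the same $\xi$ throughout and apply Jensen's inequality.
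\end{proof}
\end{lem}

This gives the first two assertions of Lemma~\ref{lem:stability}. From now on assume $n_T,n_T'<2^J$. For a vector $v$ let $\abs v_e=(\sum_{x\in e}v_x^2)^{1/2}$.

\begin{lem}\label{lem:active}
If $\theta_t(e)>0$, then $\abs{u_s}_e\le3/10$ for every round $s$ in the same phase as $t$.
\begin{proof}
Let $n=n_t$, and define
$$
U_j=2^{-j}\sum_{r=0}^{2^j-1}\gamma_{n-r},\qquad D_j=2^{-j}\sum_{r=0}^{2^j-1}(\gamma_{n-r}-\gamma_{n-r-2^j}).
$$
Then $U_0=\gamma_n$ and $U_j-U_{j+1}=D_j/2$. Since $n<2^J$, also $U_J-u_0=D_J$. By convexity, $\abs{D_j}_e^2\le q_{t,j}(e)<1/K$. Hence $\abs{\gamma_n-u_0}_e\le(J+1)/\sqrt K=1/10$. Finally, $\abs{u_0}_e\le\sqrt{N\lambda}=1/10$, and $\norm{u_s-\gamma_n}\le1/10$ by Lemma~\ref{lem:path}.
\end{proof}
\end{lem}

\subsection{Light Sets of Terms}

A \emph{term} is a pair $(t,e)$ with $1\le t\le T$ and $\emptyset\ne e\subseteq X$. For a set $\mathcal E$ of terms and a non-negative function $\psi$ on it, put
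$$
\load\psi_{\mathcal E}=\Big(\sum_t\Big(\sum_{e:(t,e)\in\mathcal E}w_t(e)\psi(t,e)\Big)^2\Big)^{1/2}.
$$
This quantity is monotone and subadditive in both $\psi$ and $\mathcal E$. Its square is additive over sets of terms that have no round in common. It suffices to show that $\load{\abs{\theta-\theta'}}=O((J+\Lambda)^62^{J/2})$ on the set of all terms.

Call $\mathcal E$ \emph{light} if there is a round $s$ such that $t\le s$ and $\abs{u_s}_e\le1/2$ for all $(t,e)\in\mathcal E$. On a light set $[1-p_s(e)]_+\ge3/4$, so \eqref{eq:program} gives $\load{\mathbf 1\{x\in e\}}_{\mathcal E}\le4/3$ for every $x$. By subadditivity, $\load{z(e)}_{\mathcal E}\le\frac43\norm z_1$ for each vector $z\ge0$. Apply this to $(ay+z/a)/2$ and optimise over $a>0$. For all vectors $y,z\ge0$ we obtain
\begin{equation}\label{eq:light}
\load{\sqrt{y(e)z(e)}}_{\mathcal E}\le\tfrac43\sqrt{\norm y_1\norm z_1}.
\end{equation}

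By Lemma~\ref{lem:active}, the terms of positive weight in one phase form a light set. There are at most $2^J$ phases, so the terms with $x_0\in e$ contribute at most $\frac432^{J/2}$.

Every other term with $\theta\ne\theta'$ has $x_0\notin e$, and has $\theta>0$ or $\theta'>0$. We treat the set
$$
\mathcal A=\{(t,e):x_0\notin e,\ \theta_t(e)>0\}.
$$
The set with $\theta'>0$ is handled by exchanging primed and unprimed quantities. This is possible because the only comparisons between the datasets used below are $\norm{u_t-u_t'}^2\le\Lambda$ and $\abs{\Psi_t-\Psi_t'}\le\Lambda$.

Consider the dyadic subintervals $I$ of $\{0,\ldots,2^J-1\}$. If some round has its phase in $I$, let $v_I=u_s$ for the last such round $s\le T$. For $(t,e)\in\mathcal A$, let $I_0\subset\dots\subset I_J$ be the dyadic intervals containing $n_t$, with $\abs{I_i}=2^i$. The \emph{level} of the term is the least $i<J$ such that
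$$
\abs{v_{I_{i+1}}-v_{I_i}}_e>\frac1{5J},
$$
or $J$ if there is no such $i$. By Lemma~\ref{lem:active}, a term of level $i$ has $\abs{v_{I_i}}_e\le3/10+i/(5J)\le1/2$. Thus, for $\abs I=2^i$, the set $\mathcal A_I$ of terms of level $i$ with phase in $I$ is light.

If $i<J$ and $\widehat I$ is the parent of $I$, put $z_I=25J^2(v_{\widehat I}-v_I)^2$. The two rounds involved have their phases in $\widehat I$. The definition of the level and Lemma~\ref{lem:path} therefore give
\begin{equation}\label{eq:cover}
z_I(e)\ge1\ \text{ on }\mathcal A_I,\qquad\norm{z_I}_1\le J^22^i.
\end{equation}

\subsection{Comparing the Weights}

For the analysis, set $\gamma_n=\gamma_{n_T}$ for $n>n_T$, and similarly for $\gamma'$. Lemma~\ref{lem:path} gives $\norm{\gamma_n-\gamma_m}^2\le\abs{n-m}/100$ for all integers $n,m$. With $\Gamma=\lceil100\Lambda\rceil+1$, it also gives $\abs{n_t-n'_t}\le\Gamma$ for every round $t$.

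Suppose $\abs{n-m}\le\Gamma$. Clipping $n$ to $[0,n_T]$ and $m$ to $[0,n'_T]$ leaves them within $\Gamma$ of each other. So $\gamma_n=u_\tau$ and $\gamma'_m=u'_{\tau'}$ for times with $\abs{\Psi_\tau-\Psi'_{\tau'}}\le\Gamma/100$, and
$$
\norm{\gamma_n-\gamma'_m}\le\norm{u_\tau-u'_\tau}+\norm{u'_\tau-u'_{\tau'}}\le\sqrt\Lambda+\sqrt{\Lambda+\Gamma/100}.
$$
Hence the vector $\zeta_n=\sum_{m:\abs{m-n}\le\Gamma}(\gamma_n-\gamma'_m)^2$ satisfies $\norm{\zeta_n}_1=O(\Lambda^2)$.

Fix $0\le j\le J$ and an interval $W$ of at most $2^j$ phases. The set $W^+=\{n-r:n\in W,\ 0\le r<2^{j+1}\}$ has at most $3\cdot2^j$ elements. Define
$$
y_W=2^{1-j}\sum_{n\in W^+}\zeta_n,\qquad\bar q_W=2^{-j}\sum_{n\in W^+}(\gamma_n-\gamma_{n-2^j})^2.
$$
Then
\begin{equation}\label{eq:mass}
\norm{y_W}_1=O(\Lambda^2),\qquad\norm{\bar q_W}_1=O(2^j).
\end{equation}
For every round with $n_t\in W$ we have $q_{t,j}\le\bar q_W$. The Euclidean triangle inequality, applied to \eqref{eq:weights}, also gives
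$$
\Big(\sqrt{q_{t,j}(e)}-\sqrt{q'_{t,j}(e)}\Big)^2\le2^{1-j}\sum_{r=0}^{2^j-1}\big(\zeta_{n_t-r}+\zeta_{n_t-r-2^j}\big)(e)\le y_W(e).
$$

Let $s=\min\{1,\sqrt{Kq_{t,j}(e)}\}$, and define $s'$ likewise. The $j$th factors of $\theta_t(e)$ and $\theta_t'(e)$ differ by $\psi_j(t,e)=\abs{s-s'}(s+s')$. All factors lie in $[0,1]$, so $\abs{\theta-\theta'}\le\sum_j\psi_j$ on $\mathcal A$. We have $\abs{s-s'}\le\sqrt{Ky_W(e)}$, and $s+s'$ is bounded both by $2$ and by $2s+\abs{s-s'}$. For $n_t\in W$ this gives the two estimates
\begin{align}
\psi_j(t,e)&\le2\sqrt{Ky_W(e)},\label{eq:first}\\
\psi_j(t,e)&\le2K\sqrt{y_W(e)\bar q_W(e)}+Ky_W(e).\label{eq:second}
\end{align}

Now fix a level $i$ and a scale $j$, and let $I$ be a dyadic interval of length $2^i$.

If $i<j$, take $W=I$. By \eqref{eq:cover} and \eqref{eq:first}, $\psi_j\le2\sqrt{Ky_W(e)z_I(e)}$ on $\mathcal A_I$. Then \eqref{eq:light}, \eqref{eq:cover} and \eqref{eq:mass} give
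$$
\load{\psi_j}_{\mathcal A_I}^2=O(K\Lambda^2J^22^i).
$$

If $i\ge j$, divide $I$ into $2^{i-j}$ intervals $W$ of length $2^j$. The terms of $\mathcal A_I$ with phase in $W$ form a light set. Applying \eqref{eq:light}, \eqref{eq:mass} and \eqref{eq:second} to each of these sets gives
$$
\load{\psi_j}_{\mathcal A_I}^2=2^{i-j}\,O(K^2\Lambda^22^j+K^2\Lambda^4).
$$

As $K=O(J^2)$, both bounds are $O((J+\Lambda)^82^i)$. The $2^{J-i}$ intervals $I$ of length $2^i$ involve disjoint sets of rounds. Hence $\load{\psi_j}=O((J+\Lambda)^42^{J/2})$ on the set of all terms of level $i$. Summing over the $(J+1)^2$ pairs $(i,j)$ yields
$$
\load{\abs{\theta-\theta'}}_{\mathcal A}=O\big((J+\Lambda)^62^{J/2}\big).
$$
Adding the symmetric bound and the contribution of the terms containing $x_0$ completes the proof of Lemma~\ref{lem:stability}. \qed

\end{document}
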